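\documentclass[reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,breaklinks]{hyperref}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\noindent{\Large\textbf{A counting proof of Feige's inequality for identically
distributed variables on $\{0,x\}$}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: We give a short proof of Feige's inequality, with the sharp
constant $(n/(n+1))^n>1/e$, for $n$ independent random variables of mean one
that all take values in the same set $\{0,x\}$, $x>1$. The proof uses only the
multinomial formula and a telescoping sum.

\section{Introduction}

This note concerns the inequality
\[
\mathbf{P}(X_1+X_2+\dots+X_n<n+1)\geq 1/e,
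\]
which \cite{fei} conjectured for all independent non-negative random variables
of mean one.

Smaller constants were obtained by \cite{fei}, \cite{he}, \cite{gar} and
\cite{guo}. The conjecture was settled by \cite{fu} and \cite{nie}, both
building on \cite{vla}. It also follows from the work of \cite{lin}, and
\cite{mil} give a short self-contained proof. Before these solutions,
\cite{ego} had proved the case of identically distributed variables on
$\{0,x\}$, by means of incomplete beta integrals, a symmetry lemma and a
division into two cases.

We give a simpler proof of that case, and we do not treat the general one. From
\cite{ego} we take the plan of reducing to the values $1/x=m/(n+1)$ and showing
that the probability increases with $m$. This monotonicity also appears in
\citet[Corollaries 7 and 11]{ara}, who derive it from the convex transform order
of beta distributions. Our contribution is to prove it by a term-by-term
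comparison of multinomial probabilities, after the standard coupling with uniform
random variables. The argument needs no derivatives, integrals or convexity, and
none of the conditional mean and covariance estimates used by \cite{mil} for the
general inequality.\footnote{The bound at $1/x=m/(n+1)$ can also be deduced from
the centroid inequality of \cite{gru}, applied to a simplex; compare
\citet[Lemma 2.5]{nie}. We use none of the results cited in this note.}

\begin{proposition}\label{main}
Let $n\geq1$ and $x>1$. If $X_1,\dots,X_n$ are independent, and each equals $x$
with probability $1/x$ and $0$ otherwise, then
\[
\mathbf{P}(X_1+X_2+\dots+X_n<n+1)\geq\left(\frac{n}{n+1}\right)^n>\frac1e .
\]
\end{proposition}

\begin{proof}
Drop $n$ points independently and uniformly on $(0,n+1]$. We may take $X_k=x$ if
the $k$th point lies in $(0,(n+1)/x]$, and $X_k=0$ otherwise. For
$m=1,\dots,n+1$, consider the event
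\[
A_m=\{\text{fewer than $m$ points lie in }(0,m]\}.
\]
If $m=\lceil (n+1)/x\rceil$ and $A_m$ occurs, then at most $m-1$ of the $X_k$ are
non-zero, so their sum is at most $(m-1)x<n+1$. Moreover,
$\mathbf{P}(A_1)=(1+1/n)^{-n}>1/e$. It is therefore enough to show that
\begin{equation}\label{mono}
\mathbf{P}(A_m)\leq\mathbf{P}(A_{m+1})\qquad\text{for }1\leq m\leq n.
\end{equation}

Fix $m$ and put $r=n-m$. Cut $(0,n+1]$ into three pieces, and let $i$ and $j$ be
the amounts by which the numbers of points in the two outer pieces fall short of
their lengths:
\[
\begin{array}{l|ccc}
\text{piece} & (0,m] & (m,m+1] & (m+1,n+1]\\ \hline
\text{length} & m & 1 & r\\
\text{number of points} & m-i & i+j & r-j
\end{array}
\]
Then $A_m=\{i\geq1\}$. Since $(0,m+1]$ holds $m+j$ points, $A_{m+1}=\{j\leq0\}$.
As $i+j\geq0$, it follows that
\[
A_m\setminus A_{m+1}=\{i\geq1,\ j\geq1\},\qquad
A_{m+1}\setminus A_m=\{i=j=0\}.
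\]

By the multinomial formula (with $0^0=1$), a given pair $(i,j)$ with
$0\leq i\leq m$ and $0\leq j\leq r$ has probability
\[
\pi(i,j)=\frac{n!}{(n+1)^n}\cdot\frac{m^{m-i}}{(m-i)!}\cdot\frac{1}{(i+j)!}
\cdot\frac{r^{r-j}}{(r-j)!}\;\leq\;\frac{\pi(0,0)}{(i+j)!},
\]
because the second and fourth factors are largest at $i=0$ and $j=0$
(Lemma~\ref{aux}(a) in the Appendix). Summing, and using Lemma~\ref{aux}(b), we get
\[
\mathbf{P}(A_m\setminus A_{m+1})\leq\pi(0,0)\sum_{i,j\geq1}\frac{1}{(i+j)!}
=\pi(0,0)=\mathbf{P}(A_{m+1}\setminus A_m).
\]
Adding $\mathbf{P}(A_m\cap A_{m+1})$ to both sides gives \eqref{mono}.
\end{proof}

The constant $(n/(n+1))^n$ is attained at $x=n+1$, where the sum is less than
$n+1$ only if every $X_k$ vanishes.

\section*{Appendix}

\begin{lemma}\label{aux}
\textup{(a)} For integers $0\leq k\leq a$, we have $a^k/k!\leq a^a/a!$.
\quad\textup{(b)} $\sum_{i,j\geq1}1/(i+j)!=1$.
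\end{lemma}

\begin{proof}
(a) Passing from $k$ to $k+1\leq a$ multiplies $a^k/k!$ by $a/(k+1)\geq1$.

(b) Exactly $s-1$ pairs have $i+j=s$, so the sum is
\[
\sum_{s\geq2}\frac{s-1}{s!}
=\sum_{s\geq2}\left(\frac{1}{(s-1)!}-\frac{1}{s!}\right)=1.\qedhere
\]
\end{proof}

\end{document}
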